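# Capacity of Approximately Invariant and Nonlinear Readouts from Equivariant Representations: How Many Objects Can Be Classified Under Most Views?

Claude

*Autonomous unpublished manuscript*

## Abstract

When a linear readout from an $N$-dimensional equivariant representation must classify every view of every object, its capacity is set by the dimension $N_0$ of the subspace fixed by the group. The averaging argument behind this law fails once some views may be misclassified, and it also fails for nonlinear readouts. We determine the capacity in both situations, up to logarithmic factors.

For every compact group and arbitrary objects, a linear readout that may err on a fraction $\varepsilon$ of the views stores at most $\tilde O(N_0+\varepsilon N)$ objects. Periodic convolutional layers attain this bound. For stationary Gaussian objects in a permutation representation, the term $\varepsilon N$ disappears and the law extends to deep readouts. A fully connected ReLU network of width $K$, with a fixed number $L\ge2$ of hidden layers, stores $\tilde\Theta(K(N_0+K))$ objects, as many as it does after global average pooling. No margin, norm bound or weight sharing is assumed.

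## 1 Introduction

An equivariant representation maps the views of an object to an orbit of a linear group action. Farrell, Bordelon, Trivedi and Pehlevan (2022) asked how many such orbits a perceptron can classify. They showed that the function-counting theorem of Cover (1965) holds with the dimension $N$ replaced by the dimension $N_0$ of the fixed subspace. The capacity of a convolutional layer therefore scales with its number of channels, however many neurons it has.

Their proof averages the constraints over the group, which replaces each orbit by its centroid. This requires every constraint to hold, since one misclassified view can reverse the sign of the average. It also requires a linear readout. Practical classifiers are only approximately invariant, and many end in several dense layers. It is therefore unclear whether $N_0$ measures the expressivity of the representation or only that of an idealized task.

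Our contributions are the following.

- We prove a function-counting theorem for linear readouts that are correct on most views (Theorem 1). It holds for every compact group and makes no assumption on the objects.
- We show that it is sharp up to logarithms, already for convolutional layers (Section 4).
- We determine the capacity of deep readouts with unrestricted weights for Gaussian objects (Theorem 2). We also show that general position is not enough for this result (Proposition 2).

The table gives the resulting capacities for permutation representations, up to logarithmic factors. The worst-case entries are upper bounds for all representations and are attained by suitable ones.

| Readout | Views required | Worst-case objects | Gaussian objects |
|---|---|---|---|
| Linear (Farrell et al.) | all | $N_0$ | $N_0$ |
| Linear | all but a fraction $\varepsilon$ | $N_0+\varepsilon N$ | $N_0$ |
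| ReLU, width $K\le N$, fixed $L\ge2$ | all, or all but $\varepsilon$ | $KN$ | $K(N_0+K)$ |

### 1.1 Related works

One line of work concerns perceptron capacity. The averaging argument goes back to the group invariance theorem of Minsky and Papert (1969). Capacity with errors was studied for independent patterns by Gardner and Derrida (1988). Chung et al. (2018) treat randomly oriented manifolds, and Häberle and Bölcskei (2026) count dichotomies of points on low-dimensional sets. These results do not cover orbits on which some views may be wrong.

A second line concerns learning under symmetry. Shao et al. (2022) characterize sample complexity through VC dimensions of orbits. Sepliarskaia et al. (2024) bound the VC dimension of group-convolutional networks, and Dirksen et al. (2026) construct invariant networks that interpolate given data. In these last two works invariance is built into the architecture, whereas our readouts are unconstrained. Chen et al. (2020) show that averaging over orbits cannot increase Rademacher complexity.

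Several tools are borrowed. Theorem 1 uses sample compression (Littlestone and Warmuth, 1986), sign-pattern counting in the manner of Goldberg and Jerrum (1995), and the leave-one-out leverage estimate of Cohen et al. (2015). Its conclusion has an analogue in the bound of Rao and Sprumont (2022) on low-weight words of transitive codes. Theorem 2 is related to the near-Gaussianity of all projections of a large independent sample (Bickel et al., 2018). Its proof reveals the data gradually, as in stochastic localization (Eldan, 2013).

## 2 Problem formulation

Let $\pi$ be a continuous representation of a compact group $G$ on $V=\mathbb R^N$. After a change of basis it is orthogonal, and we write $gx$ for $\pi(g)x$. Integrals over $G$, and the measure $|E|$ of a set $E\subseteq G$, refer to the Haar probability measure. The **fixed subspace** is $V_0=\{x:gx=x\text{ for all }g\}$, and $N_0=\dim V_0$.

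Object $\mu\in[P]$ has an **anchor** $r^\mu\in V$ and **views** $gr^\mu$. A **dichotomy** is a vector $y\in\{\pm1\}^P$. The error of a readout $F:V\to\mathbb R$ is
$$\operatorname{err}(F,y)=\frac1P\sum_{\mu}\big|\{g:y^\mu F(gr^\mu)\le0\}\big|.$$
A dichotomy is **$\varepsilon$-separable** if some linear readout $F(x)=w^\top x$ has error at most $\varepsilon$. Our upper bounds constrain only this average error. Our constructions meet the stronger requirement that each object has error at most $\varepsilon$.

We write $\|u\|_M^2=u^\top Mu$ and $C_\mu=\int(gr^\mu)(gr^\mu)^\top dg$. Each $C_\mu$ commutes with $\pi$. Unsubscripted $c$ and $C$ denote positive absolute constants.

## 3 Perceptron Capacity Under Most Views

### 3.1 Approximate separability of orbits

We will show that an $\varepsilon$-separable dichotomy can be recovered, on most objects, from about $N_0+\varepsilon N$ real numbers. The first lemma replaces the centroid argument. It shows that a label survives any perturbation that has mean zero and is not too large compared with the bulk of the readout. The readout may take arbitrarily large values, of either sign, outside that bulk.

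Let $\psi(x)=\max(-1,\min(1,x))$.

**Lemma 1.** *Let $A\ge1$, $\varepsilon>0$ and $\beta=320A\varepsilon\le1/2$. Let $f:G\to\mathbb R$ satisfy $|\{f\le0\}|\le\varepsilon$. Choose $b>0$ with $|\{f>b\}|\le\beta\le|\{f\ge b\}|$, and put $v=\int\min(f^2,b^2)$. Suppose that $\int e=0$ and $\int e^2\le Av$. Then, with $\tau_0=16Ab$, the function*
$$T(\tau)=\int\psi\big((f+e)/\tau\big)$$
*satisfies $T(\tau_0)\ge8\varepsilon$, and $T(\tau)\ge-2\varepsilon$ for all $\tau\ge\tau_0$.*

*Proof.* Fix $\tau\ge\tau_0$ and let $\sigma=\int\min(f_+/\tau,1)$. Then
$$\int\psi(f/\tau)\ge\sigma-\varepsilon,\qquad|\{|f|>\tau/2\}|\le2\sigma+\varepsilon,\qquad\frac v{\tau^2}\le\frac{\varepsilon b^2+b\tau\sigma}{\tau^2}\le\frac{\sigma+\varepsilon}{16A}.$$
The quantity $|\psi(a+z)-\psi(a)-z|$ is at most $|z|$, and it vanishes when $|a|,|z|\le1/2$. It is therefore at most $\frac18\mathbf 1\{|a|>1/2\}+2z^2$. Take $a=f/\tau$ and $z=e/\tau$, and use $\int e=0$:
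$$T(\tau)\ge\sigma-\varepsilon-\frac{2\sigma+\varepsilon}8-\frac{\sigma+\varepsilon}8\ge\frac\sigma2-2\varepsilon.$$
At $\tau=\tau_0$ we have $\sigma\ge\beta b/\tau_0=20\varepsilon$. ∎

The second lemma uses the symmetry: all views of an object have the same statistical leverage. Put $\lambda=8\log(1000N)$.

**Lemma 2.** *Let $Q\succ0$ commute with $\pi$, let $t_\mu\ge0$, and put $M=Q+\sum_\mu t_\mu C_\mu$. Form $\hat M$ by replacing each $C_\mu$ with its empirical version from $k_\mu\ge1$ independent random views, where $k_\mu\ge\lambda t_\mu\operatorname{tr}(M^{-1}C_\mu)$. Then $\hat M\succeq M/2$ with probability at least $0.999$.*

*Proof.* Since $M$ commutes with $\pi$, the number $(gr^\mu)^\top M^{-1}gr^\mu$ does not depend on $g$. It thus equals its mean, $\operatorname{tr}(M^{-1}C_\mu)$. Split $Q$ into $\lceil\lambda\rceil$ equal parts. Then $M^{-1/2}\hat MM^{-1/2}$ has mean $I$ and is a sum of independent positive semidefinite matrices of norm at most $1/\lambda$. By the matrix Chernoff inequality (Tropp, 2012), its least eigenvalue is below $1/2$ with probability at most $Ne^{-\lambda/8}$. ∎

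The third lemma is standard real algebraic geometry.

**Lemma 3.** *Consider $P$ first-order formulas over $\mathbb R$ in $d\ge1$ common free variables. Suppose each is in prenex form, has at most three quantified variables, and involves at most $q$ polynomials of degree at most $q$. Then their vector of truth values takes at most $(2Pq)^{Cd}$ values.*

*Proof.* Apply the projection step of cylindrical algebraic decomposition to each formula, once for each quantified variable. This gives at most $(2q)^C$ polynomials in the free variables, of degree at most $(2q)^C$. The formula has constant truth value on every connected semialgebraic set on which these polynomials have constant signs. The sign conditions of $s$ polynomials of degree at most $\Delta$ on $\mathbb R^d$ have at most $(2s\Delta)^{Cd}$ connected components in total. Both facts are in Basu et al. (2006, Chapters 5, 7 and 11). ∎

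### 3.2 A function-counting theorem and the VC dimension

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $G$, $\pi$ and the anchors $r^1,\dots,r^P$ be arbitrary, and let $0\le\varepsilon\le c$. If*
$$P\ge C\,(1+N_0+\varepsilon N)\log^2(2N),$$
*then the fraction of dichotomies that are $\varepsilon$-separable is at most $2^{-P/3}$.*

The proof records the readout's values only at the rare sampled views where they are large, and replaces all other values by zero. Least squares then recovers the readout well enough for Lemma 1. The main difficulty is that "large" has a different scale for each object, and we cannot afford to record $P$ scales.

*Proof.* Put $A=10^9$, $\varepsilon_1=100\varepsilon+c/N$ and $\beta=320A\varepsilon_1$. Take $c$ small enough that $\beta\le10^{-3}$. Set
$$k=\lfloor10^{-3}/\beta\rfloor,\qquad s=\lceil1000\lambda N/k\rceil=O\big((1+\varepsilon N)\log(2N)\big).$$
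For $C$ large, $s\le P/1000$. Give every object three independent sequences of Haar-random views, called its *fitting*, *refitting* and *test* views. These do not depend on the dichotomy.

Fix an $\varepsilon$-separable $y$ with readout $w$, and let $f_\mu(g)=w^\top gr^\mu$. Call an object *good* if its own error is at most $\varepsilon_1$. At least $0.99P$ objects are good. For each of them, Lemma 1 applied to $y^\mu f_\mu$ and $\varepsilon_1$ defines numbers $b_\mu,v_\mu>0$.

Put $t_\mu=1/v_\mu$ and $h_\mu=f_\mu\mathbf 1\{|f_\mu|>b_\mu\}$. Then
$$|\{h_\mu\ne0\}|\le2\beta,\qquad t_\mu\int(f_\mu-h_\mu)^2\le1.\tag{1}$$
Rescale $w$ so that all $t_\mu\le1$, and choose $\eta>0$ with $\eta\|w\|^2\le1$. All minimizations below are over the affine space $\mathcal A=w+V_0^\perp$, which is specified by $N_0$ real numbers.

**Step 1: a reference set.** For a set $S_0$ of $s$ good objects, define
$$Q=\eta I+\sum_{\mu\in S_0}t_\mu C_\mu,\qquad\ell_\nu(t)=t\operatorname{tr}\big((Q+tC_\nu)^{-1}C_\nu\big).$$
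For a good $\nu\notin S_0$, the number $\ell_\nu(t_\nu)$ is the leverage of $\nu$ within $S_0\cup\{\nu\}$. The $s+1$ leverages within that set sum to at most $N$. So $\ell_\nu(t_\nu)$ has mean at most $N/(s+1)$ when $S_0$ and $\nu$ are uniformly random.

Call a good $\nu\notin S_0$ *light* if $\ell_\nu(t_\nu)\le k/\lambda$. By Markov's inequality, we can fix $S_0$ so that at most $P/1000$ good objects outside it fail to be light. Put $k_\mu=1+\lfloor\lambda t_\mu\operatorname{tr}(Q^{-1}C_\mu)\rfloor$ for $\mu\in S_0$; these numbers sum to at most $s+\lambda N$. Put $k_\mu=k$ for light objects.

**Step 2: a fit that nearly works for a new object.** List the light objects in uniformly random order $\nu_1,\nu_2,\dots$, and let $S_j=S_0\cup\{\nu_1,\dots,\nu_j\}$. Using the fitting views $g_{\mu i}$, define
$$\mathcal L_j(u)=\eta\|u\|^2+\sum_{\mu\in S_j}\frac{t_\mu}{k_\mu}\sum_{i=1}^{k_\mu}\big(u^\top g_{\mu i}r^\mu-h_\mu(g_{\mu i})\big)^2,$$
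and let $u_j$ minimize it. Let $M_j=\eta I+\sum_{\mu\in S_j}t_\mu C_\mu$, with empirical version $\hat M_j$. Then
$$\mathcal L_j(u)=\mathcal L_j(u_j)+\|u-u_j\|^2_{\hat M_j}\qquad(u\in\mathcal A).\tag{2}$$
By (1), $\mathbb E\mathcal L_j(w)\le4s$ for $j\le2s$. Adding objects only lowers leverages, so Lemma 2 applies. Hence the event $\Omega_j=\{\hat M_j\succeq M_j/2\}$ has probability at least $0.999$.

On $\Omega_j$, equation (2) gives $\sum_{i\le j}t_{\nu_i}\|u_j-w\|^2_{C_{\nu_i}}\le2\mathcal L_j(w)$. The objects $\nu_1,\dots,\nu_j$, together with their views, are exchangeable, and $u_j$ and $\Omega_j$ depend on them symmetrically. Therefore
$$\mathbb E\big[\mathbf 1_{\Omega_j}\,t_{\nu_j}\|u_j-w\|^2_{C_{\nu_j}}\big]\le8\qquad(s<j\le2s).$$

Equation (2) also gives
$$\mathcal L_j(u_j)-\mathcal L_{j-1}(u_{j-1})\ge\|u_j-u_{j-1}\|^2_{\hat M_{j-1}}\ge\tfrac12\mathbf 1_{\Omega_0}\|u_j-u_{j-1}\|_Q^2.$$
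The left sides telescope, and their sum over $s<j\le2s$ has mean at most $4s$. So we can fix $j$ in this range with $\mathbb E[\mathbf 1_{\Omega_0}\|u_j-u_{j-1}\|_Q^2]\le8$.

Write $\hat u=u_{j-1}$ and $\nu=\nu_j$. Take $u=u_j$ below and apply Markov's inequality. Except with probability $0.003$,
$$\min_{u\in\mathcal A}\Big(\|u-\hat u\|_Q^2+t_\nu\|u-w\|^2_{C_\nu}\Big)\le16000.\tag{3}$$

**Step 3: correcting the fit without knowing the scale.** Let $\hat t$ be the largest $t\in(0,1]$ with $\ell_\nu(t)\le k/\lambda$. Since $\nu$ is light, $\hat t\ge t_\nu$. Let $\hat C$ be the empirical version of $C_\nu$ from its first $k$ refitting views $g'_i$. Let $\tilde u$ minimize
$$\mathcal L'(u)=\|u-\hat u\|_Q^2/\hat t+\|u\|^2_{\hat C}.$$
Neither $\hat t$ nor $\tilde u$ uses $t_\nu$ or $h_\nu$.

Condition on the randomness of Step 2, assume (3), and let $u^*$ be the minimizer there. Except with probability $2\beta k\le0.002$, the function $h_\nu$ vanishes at all the $g_i'$. In that case
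$$\mathcal L'(u^*)\le X:=v_\nu\|u^*-\hat u\|_Q^2+2\|u^*-w\|^2_{\hat C}+\frac2k\sum_{i=1}^k(f_\nu-h_\nu)(g'_i)^2.$$
By (1) and (3), $\mathbb EX\le32002\,v_\nu$. So $X\le4\cdot10^7v_\nu$ except with probability $0.001$.

By Lemma 2, $Q/\hat t+\hat C\succeq C_\nu/2$ except with probability $0.001$. The analogue of (2) for $\mathcal L'$ then gives $\|\tilde u-u^*\|^2_{C_\nu}\le2X$. Together with (3),
$$\|\tilde u-w\|^2_{C_\nu}\le4X+32000\,v_\nu\le Av_\nu.\tag{4}$$

**Step 4: reading the label.** The function $e(g)=(\tilde u-w)^\top gr^\nu$ has mean zero, because $\tilde u-w\perp V_0$. By (4), Lemma 1 applies to $y^\nu f_\nu$ and $y^\nu e$.

Let $\hat T(\tau)$ be the mean of $\psi(\tilde u^\top gr^\nu/\tau)$ over the first $\lceil16/\varepsilon_1^2\rceil$ test views, with each value rounded down to a multiple of $\varepsilon_1$. By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical distribution function of $\tilde u^\top gr^\nu$ is uniformly within $\varepsilon_1/2$ of the true one, except with probability $2e^{-8}<0.001$. Then $\hat T(\tau)$ is within $2\varepsilon_1$ of the corresponding integral for every $\tau$. Consequently
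$$y^\nu\hat T(\tau_0)\ge6\varepsilon_1,\qquad y^\nu\hat T(\tau)\ge-4\varepsilon_1\quad(\tau\ge\tau_0).$$
It follows that $y^\nu=+1$ if and only if
$$\exists\tau>0\ \ \forall\tau'\ge\tau:\qquad\hat T(\tau)>5\varepsilon_1\ \text{ and }\ \hat T(\tau')>-5\varepsilon_1.\tag{5}$$
Adding the failure probabilities, rule (5) errs on $\nu$ with probability at most $0.008$.

**Step 5: counting.** Given the anchors and the random views, rule (5) can be evaluated for *every* object from the following description.

- Its discrete part lists $S_0$, $S_{j-1}$, their numbers $k_\mu$, and the fitting views in $\mathcal L_{j-1}$ at which $h_\mu\ne0$.
- Its real part lists $\mathcal A$, $\eta$, the $t_\mu$ for $\mu\in S_{j-1}$, and those nonzero values of $h_\mu$.

At most $s+\lambda N+2sk\le4sk$ fitting views are used. By (1), the expected number of nonzero values is at most $8\beta sk\le0.008s$. Given the description, $\nu_j$ is uniform among the remaining light objects. So the expected number of wrongly decoded objects is at most
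$$0.01P+0.001P+3s+0.008P\le P/40.$$
Thus, with probability at least $1/2$, there are at most $s$ nonzero values and at most $P/10$ mistakes. By averaging, we can fix the random views so that at least half of all $\varepsilon$-separable dichotomies have such a description.

There are at most $(2NP)^{O(s)}$ discrete parts. Fix one. The real part has at most $N_0+4s+1$ entries. By Cramer's rule, $\ell_\nu(\hat t)$ and $\tilde u$ are rational functions of degree $O(N)$ in these entries and $\hat t$.

The function $\ell_\nu$ is strictly increasing unless $C_\nu=0$. So $\hat t$ is the unique $t\in(0,1]$ such that either $\ell_\nu(t)=k/\lambda$, or $t=1$ and $\ell_\nu(1)\le k/\lambda$. Because of the rounding, $\hat T(\tau)$ is determined by $O(\varepsilon_1^{-3})=O(N^3)$ comparisons of a number $\tilde u^\top gr^\nu$ with a multiple of $\tau$. Lemma 3 therefore applies to (5), with quantified variables $\hat t,\tau,\tau'$.

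The decoder thus has at most $(2NP)^{O(N_0+s)}$ outputs. A Hamming ball of radius $P/10$ has at most $2^{P/2}$ points. So the number of $\varepsilon$-separable dichotomies is at most $(2NP)^{O(N_0+s)}2^{P/2}$. This is at most $2^{2P/3}$ when $C$ is large. ∎

**Remark:** Theorem 1 can also be read as a lower bound on error. Once $P\ge C(1+N_0)\log^2(2N)$, almost every dichotomy forces every linear readout to misclassify at least a fraction $c\min\{1,P/(N\log^2(2N))\}$ of all views.

**Corollary 1.** *Let $N_{VC}^{\pi,\varepsilon}$ be the largest $P$ for which some $P$ anchors have all their dichotomies $\varepsilon$-separable. For $\varepsilon\le c$,*
$$N_0\le N_{VC}^{\pi,\varepsilon}\le C(1+N_0+\varepsilon N)\log^2(2N).$$

*Proof.* A basis of $V_0$ gives the lower bound, and Theorem 1 gives the upper bound. ∎

## 4 Example Application: The Cyclic Group

### 4.1 Direct sums

Let $0<\varepsilon\le1/2$, $k=\lceil1/\varepsilon\rceil$ and $G=Z_k$. Take $N_0$ trivial representations and $a$ copies of the sum-zero part of the regular representation, so that $N=N_0+a(k-1)$. As anchors, use a basis of $V_0$ and the vector $(1-k,1,\dots,1)$ in each copy.

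Reading the first coordinate of each copy with the desired sign misclassifies one view in $k$. Hence
$$N_{VC}^{\pi,\varepsilon}\ge N_0+a\ge N_0+\varepsilon(N-N_0),$$
and both terms in Theorem 1 are necessary.

### 4.2 Periodic convolutional layers

A periodic convolutional layer with $N_0$ channels and $m$ positions carries $N_0$ copies of the regular representation of $Z_m$, so $N=N_0m$.

**Proposition 1.** *If $0<\varepsilon\le1/2$ and $m\ge C/\varepsilon^2$, this layer has $N_{VC}^{\pi,\varepsilon}\ge c\,\varepsilon N/\log m$.*

*Proof.* Let $k=\lceil2/\varepsilon\rceil$. We use a classical extremal polynomial from approximation theory,
$$p(\theta)=\frac{1+\cos k\theta}{\cos(\pi/k)-\cos\theta}.$$
It is a trigonometric polynomial of degree $k-1$ that vanishes at the $k$ equally spaced points $(2j+1)\pi/k$. Its constant term is therefore zero. It is negative only for $|\theta|<\pi/k$, modulo $2\pi$. Choose $\theta_0$ so that no value $p(\theta_0+2\pi j/m)$ is zero. At most $m/k+1\le\varepsilon m$ of these $m$ values are negative.

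Consider the primes $a\in(\frac m{4k},\frac m{2k})$ that do not divide $m$. For $C$ large, all primes in this interval exceed both $k$ and $\sqrt m$, so at most one is excluded. By the prime number theorem, at least $c\varepsilon m/\log m$ remain.

For each such $a$ and each channel, take the anchor $r_a(j)=p(\theta_0+2\pi aj/m)$ supported in that channel. Its frequencies lie in $\{\pm a,\dots,\pm(k-1)a\}$. These sets are disjoint modulo $m$ for distinct $a$, so the anchors lie in mutually orthogonal invariant subspaces.

On each subspace, let the readout be the desired label times evaluation at position $0$. Multiplication by $a$ permutes $Z_m$, so each object has error at most $\varepsilon$. ∎

Only finitely many strict inequalities are involved, so the conclusion holds for an open set of anchors. General position therefore cannot remove the term $\varepsilon N$.

## 5 Deep Readouts from Equivariant Layers

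### 5.1 Gaussian objects

Let $\mathcal N_{K,L}$ be the class of fully connected ReLU networks on $V$ with $L\ge1$ hidden layers of width $K\le N$ and arbitrary real weights and biases. We call the anchors **stationary Gaussian** if they are independent draws from a Gaussian whose mean lies in $V_0$ and whose covariance is invertible and commutes with $\pi$. For a convolutional layer, this allows any nondegenerate power spectrum and cross-channel correlation.

Define
$$N_*=\max_\rho\frac{\dim\operatorname{Hom}_G(\rho,V)}{\dim\rho},$$
where $\rho$ ranges over the real irreducible representations. The trivial representation shows that $N_*\ge N_0$.

If $G$ permutes the coordinates, then $V$ is a sum of $N_0$ representations of the form $\mathbb R[G/H]$. Frobenius reciprocity gives $\dim\operatorname{Hom}_G(\rho,\mathbb R[G/H])\le\dim\rho$. Hence **$N_*=N_0$ for every permutation representation.**

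**Theorem 2.** *Let the anchors be stationary Gaussian, and put $\Lambda=L\log(2LNP)$.*

*(a) Let $y$ be uniform and independent of the anchors, and let $0<\gamma\le1/2$. If*
$$P\ge C\gamma^{-2}\Lambda^6K(N_*+K),$$
*then with probability at least $1-e^{-\gamma^2P/2}$ every $F\in\mathcal N_{K,L}$ has $\operatorname{err}(F,y)>1/2-\gamma$. The same holds for linear readouts, with $K=L=1$.*

*(b) Suppose $N_0\ge1$. If $P\le\lfloor K/3\rfloor N_0$, or if $L\ge2$ and $P\le4\lfloor K/4\rfloor^2$, then almost surely every dichotomy is realized under all views by a network in $\mathcal N_{K,L}$ that reads only $V_0$.*

*Proof.* Part (a) is proved in Appendix A. For (b), project the anchors onto $V_0$, where they are almost surely in affine general position.

Following Baum (1988), split the positive points into groups of at most $N_0$. Each group lies on an affine hyperplane containing no other point. Three ReLU units form a thin hat function equal to one on that hyperplane. Pass the sum of the hats through the remaining layers and subtract $1/2$.

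The second case follows from Yun et al. (2019, Theorem 3.1): two hidden ReLU layers of width $K$ fit any labels in $[-1,1]$ on $4\lfloor K/4\rfloor^2$ distinct points. ∎

**Remark:** For a regular group-convolutional layer, the first dense layer has $KN_0|G|$ weights. Theorem 2 shows that they are worth no more than the $KN_0$ weights left after global average pooling, up to logarithms, whenever $L\ge2$ is fixed. This remains true if the network need only be right on 51% of the views.

### 5.2 Worst-case objects

Cover's theorem needs only general position. Theorem 2 needs more, even when all views must be correct.

**Proposition 2.** *In any representation of $G=Z_2^d$, there is an open set of configurations of $\lfloor K/4\rfloor N$ anchors on which $\mathcal N_{K,L}$ realizes every dichotomy under all views.*

*Proof.* There is an orthonormal basis with $ge_i=\pm e_i$ for all $g$. Put $n=\lfloor K/4\rfloor$, and take the anchors $te_i$ for $t\in[n]$ and $i\in[N]$.

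Four ReLU units form a function $\zeta(z)$ that equals $0$ for $|z|\le1$ and $1$ for $|z|\ge1+1/(2n)$. On the views of $te_i$, the choice $w^\top e_i=1/(t_0-1/2)$ makes $\zeta(w^\top x)=\mathbf 1\{t\ge t_0\}$, and the choice $w^\top e_i=0$ makes it zero. So $\sum_{l\le n}(-1)^{l-1}\zeta(w_l^\top x)$ realizes any zero–one pattern in $t$, independently for each $i$.

Pass this sum through the remaining layers and subtract $1/2$. The resulting finitely many strict inequalities persist under perturbation of the anchors. ∎

The matching upper bound $\tilde O(KN)$ for fixed $L$ is the usual VC bound (Bartlett et al., 2019), applied to one random view of each object.

## 6 Discussion and Conclusion

The fixed subspace governs capacity well beyond the setting in which orbits reduce to centroids. For arbitrary objects and linear readouts, it does so while the tolerated error is below about $N_0/N$. For stationary Gaussian objects in a permutation representation, it does so at every fixed accuracy above chance, and for deep readouts as well. Typical and worst-case capacity, which agree up to a factor of two in Cover's theory, can differ by nearly the order of the group once either exactness or linearity is dropped.

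We have not determined sharp constants or the right logarithmic factors. Proposition 1 leaves open the case $\varepsilon\ll m^{-1/2}$ for convolutional layers. For a single hidden layer with $K\gg N_0$, our Gaussian bounds leave a gap between $KN_0$ and $K^2$.

## A Appendix: Proof of Theorem 2(a)

Centering and whitening commute with $\pi$ and can be absorbed into the first layer. We may therefore take $r^\mu\sim\mathcal N(0,I)$.

Let a network predict $+1$ when its output is positive and $-1$ otherwise. Its prediction has the form $\phi(Wx)$, where $W\in\mathbb R^{K\times N}$ satisfies $WW^\top=I$ and $\phi$ is the prediction of a network on $\mathbb R^K$. Predictions of linear readouts arise with $K=L=1$. We prove that
$$\mathbb E\sup_{W,\phi}\frac1P\sum_\mu y^\mu\int\phi(Wgr^\mu)\,dg\le C\Lambda^3\sqrt{\frac{K(N_*+K)}P}.\tag{6}$$

This suffices. An error of at most $1/2-\gamma$ makes the supremum at least $2\gamma$, while (6) makes its mean at most $\gamma$. Changing one pair $(r^\mu,y^\mu)$ changes the supremum by at most $2/P$, so McDiarmid's inequality gives the stated probability.

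### A.1 Smoothing without a margin

Partition $\mathbb R^K$ into *cells* according to which preactivations of $\phi$, including the output, are positive. Cells are convex. A line meets at most $H=2(K+1)^L$ of them, since each hidden layer cuts each existing interval into at most $K+1$ pieces.

Put $a=1/(KHP)$. Let $U$ be the set of $z$ for which some point $z\pm ae_i$ lies in a different cell from $z$. Conditioning on all coordinates but one shows that $U$ has probability at most $2KHa=2/P$ under $\mathcal N(0,\sigma^2I)$, for any $\sigma\ge1$. By convexity, if $z\notin U$ then $\phi$ is constant on the $\ell_1$ ball of radius $a$ around $z$.

Let $\delta^2=2^{-p}$, where $p$ is the least positive integer with $\delta\le a/(KP)$. Then $p\le C\Lambda$. Define $\chi(y,z)=y\phi(z)+2\cdot\mathbf 1_U(z)$. A standard Gaussian $\xi\in\mathbb R^K$ has $\Pr(\delta\|\xi\|_1>a)\le1/P$. So for every $z$,
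$$y\phi(z)\le\mathbb E_\xi\,\chi(y,z+\delta\xi)+2/P.\tag{7}$$

The values of $\chi$ at $P$ labelled points are determined by the states of all units at $(2K+1)P$ points. Once the states of earlier layers are fixed, the next preactivations are polynomials of degree at most $L+1$ in $O(LK^2)$ parameters. Applying Lemma 3 layer by layer, as in Bartlett et al. (2019), gives at most $\exp(C\Lambda^2K^2)$ patterns. By Massart's finite class lemma, the Rademacher average of the functions $\chi$ on any $P$ points is at most
$$C\Lambda K/\sqrt P.\tag{8}$$
By Jensen's inequality, the same bound holds when each point evaluation is replaced by an average against a probability measure.

### A.2 Decomposing the first layer

The next lemma splits $W$ into pieces. The larger a piece is, the more strongly it is averaged by the group. Put $J=\lceil\log_2N\rceil$.

**Lemma 4.** *For each $W$ there is an orthogonal decomposition $V=E_0\oplus\dots\oplus E_J$ into invariant subspaces, possibly zero, with the following properties. Let $\Pi_j$ project onto $E_j$, and put $W_j=W\Pi_j$ and $\Sigma_j=\delta^2I+\sum_{i\ge j}W_iW_i^\top$. Then*
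$$\dim E_j\le C2^jK\Lambda,\qquad\int\|\Sigma_j^{-1/2}W_jgx\|^2dg\le2^{-j}\|x\|^2\quad(x\in V).$$

*Proof.* Let $R$ project onto the subspace not yet assigned, starting from $R=I$. Define
$$\Sigma(R)=\delta^2I+WRW^\top,\qquad B(R)=\int g^\top RW^\top\Sigma(R)^{-1}WRg\,dg.$$
The matrix $B(R)$ commutes with $\pi$, and $B(I)\preceq I$.

In phase $j<J$, repeat the following while $\|B(R)\|>2^{-j-1}$: assign the top eigenspace of $B(R)$ to $E_j$, and update $R$. In phase $J$, assign everything left. Phase $j$ starts with $\Sigma(R)=\Sigma_j$ and $B(R)\preceq2^{-j}I$, which gives the second claim.

Assigning a subspace with projection $\Pi$ in phase $j<J$ lowers $\log\det\Sigma(R)$ by at least
$$\operatorname{tr}\big(\Sigma(R)^{-1}W\Pi W^\top\big)=\operatorname{tr}(\Pi B(R))\ge2^{-j-1}\operatorname{rank}\Pi.$$
The total decrease is at most $K\log(1+\delta^{-2})\le CK\Lambda$. This bounds $\dim E_j$ for $j<J$. Finally, $\dim E_J\le N\le2^J$. ∎

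Fix one such decomposition for each $W$, and call the resulting tuple $(W_0,\dots,W_j)$ a *$j$-prefix*.

**Lemma 5.** *For $0<\vartheta<1$, the set of $j$-prefixes contains a $\vartheta$-net, in the maximum of the operator norms, whose size has logarithm at most $C2^jK\Lambda(N_*+K)\log(2N/\vartheta)$.*

*Proof.* Suppose $\dim E_i\le d$. Write $E_i$ as an orthogonal sum of images of isometric equivariant maps $\iota_l:\rho_l\to V$, with each $\rho_l$ irreducible. Then $W_i=\sum_l(W\iota_l)\iota_l^\top$.

There are at most $(N+1)^d$ lists of types $\rho_l$. The maps $\iota_l$ and $W\iota_l$ lie in operator-norm unit balls of dimensions at most $N_*\dim\rho_l$ and $K\dim\rho_l$. Cover each ball to accuracy $\vartheta/(4N)$. This covers the possible $W_i$ to accuracy $\vartheta/2$ with at most $(N+1)^d(9N/\vartheta)^{(N_*+K)d}$ points.

Take the product over $i\le j$, using Lemma 4. Then choose one prefix from each ball that contains one. ∎

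### A.3 Revealing the data gradually

Write $r^\mu=\sum_{l=1}^{p+1}c_lx_l^\mu$, where the $x_l^\mu$ are independent standard Gaussians, $c_l^2=2^{-l}$ for $l\le p$, and $c_{p+1}^2=2^{-p}$. Order the pairs $(j,l)$ lexicographically. With $\Sigma_{J+1}=\delta^2I$, define the revealed signal and the remaining covariance by
$$Z^\mu_{jl}(g)=\sum_{(i,l')\le(j,l)}c_{l'}W_igx^\mu_{l'},\qquad\Gamma_{jl}=\Sigma_{j+1}+\Big(\sum_{l'>l}c_{l'}^2\Big)W_jW_j^\top.$$
We have
$$\Gamma_{jl}\succeq\tfrac12c_l^2\,\Sigma_j.\tag{9}$$
For $l\le p$, this holds because $\sum_{l'>l}c_{l'}^2=c_l^2$. For $l=p+1$, it holds because $\Gamma_{jl}\succeq\delta^2I$ and $\Sigma_j\preceq2I$.

Set
$$Y_{jl}=\sup_\chi\frac1P\sum_\mu\int\mathbb E_\xi\,\chi\big(y^\mu,Z^\mu_{jl}(g)+\Gamma_{jl}^{1/2}\xi\big)\,dg.$$
Since $\Sigma_{j+1}=(1+\delta^2)I-\sum_{i\le j}W_iW_i^\top$, the variable $Y_{jl}$ depends on $W$ only through its $j$-prefix.

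Define an initial value in the same way, with $Z=0$ and $\Gamma=(1+\delta^2)I$. It is at most $|\sum_\mu y^\mu|/P+4/P$, which has mean at most $5/\sqrt P$. By (7), the supremum in (6) is at most $\sup_WY_{J,p+1}+2/P$. It remains to bound the increments $D_{jl}$, where $D_{jl}$ is $Y_{jl}$ minus its predecessor.

**One prefix.** Fix a $j$-prefix and a decomposition that produces it. Condition on $y$ and on all earlier variables $\Pi_ix^\mu_{l'}$. The new variables $\Pi_jx_l^\mu$ are independent standard Gaussians on $E_j$.

For every fixed $g$, the vector $c_lW_jgx_l^\mu$ has law $\mathcal N(0,c_l^2W_jW_j^\top)$. So for each $\chi$, each summand in $Y_{jl}$ has conditional mean equal to the corresponding summand in the predecessor. Symmetrization and (8) then bound the conditional mean of $D_{jl}$ by $C\Lambda K/\sqrt P$.

Since $|\chi|\le3$, the function $z\mapsto\mathbb E_\xi\chi(y,z+\Gamma^{1/2}\xi)$ is $3$-Lipschitz for the norm $\|\Gamma^{-1/2}z\|$. By (9), Lemma 4 and Cauchy–Schwarz, $Y_{jl}$ is a $5(2^jP)^{-1/2}$-Lipschitz function of the new variables. Gaussian concentration gives
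$$\Pr\big(D_{jl}>C\Lambda K/\sqrt P+u\big)\le\exp(-2^jPu^2/50)\qquad(u>0).\tag{10}$$

**All prefixes.** Suppose two $j$-prefixes are within distance $\vartheta$. Their signals $Z^\mu(g)$ differ by at most $(J+1)\vartheta\sum_l\|x_l^\mu\|$. Their covariances differ by at most $2(J+1)\vartheta$ in operator norm, and both are at least $\delta^2I$.

Two Gaussians on $\mathbb R^K$ with covariances at least $\delta^2I$ are within total variation $C(\|\Delta z\|/\delta+\sqrt K\|\Delta\Gamma\|/\delta^2)$, where $\Delta z$ and $\Delta\Gamma$ are the differences of their means and covariances. So the two values of $D_{jl}$ differ by at most
$$C(J+1)\vartheta\delta^{-2}\Big(\sqrt K+\frac1P\sum_{\mu,l}\|x_l^\mu\|\Big).$$
This bound is uniform over the prefixes. Its mean is at most $1/P$ for some $\vartheta$ with $\log(1/\vartheta)\le C\Lambda$.

Now apply (10) on the net from Lemma 5. The factor $2^j$ in the logarithm of the net's size cancels the factor $2^j$ in (10), and we obtain
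$$\mathbb E\sup_WD_{jl}\le C\Lambda\sqrt{\frac{K(N_*+K)}P}.$$
There are $(J+1)(p+1)\le C\Lambda^2$ increments. Summing them proves (6). ∎
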